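\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\bW}{\overline W}
\newcommand{\upl}{^{(l)}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Den}{Den}
\DeclareMathOperator{\Clust}{Clust}
\DeclareMathOperator{\Probe}{Probe}
\DeclareMathOperator{\Var}{Var}

\title{Perfect Clustering in Multilayer Networks:\\ A Hierarchy of Sharp Sparsity Thresholds}
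\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multilayer network whose $L$ layers share $n$ nodes with latent positions and are generated by $M$ arbitrary kernels, bounded away from zero. For every such model we determine how sparse the layers can be if they are to be clustered without error. The answer depends on the number $k$ of edges that an edge-coloured tree needs in order to tell the kernels apart, and every value of $k$ occurs. If the total degree $\lam$ of a node tends to zero, so that almost all nodes are isolated in all layers, the threshold is $n\lam^kI_k=L\log L$ with an explicit constant $I_k$. Although the signal is then a tensor of order $k$, a polynomial-time algorithm attains this threshold. If $\lam\to\infty$, we again find the sharp threshold. We also give a criterion which decides, for every model, whether it is always attained in polynomial time or whether low-degree polynomials fail until $\lam$ is nearly $\sqrt L$. This barrier, which has served as the benchmark of optimality for diverse multiplex networks, arises only if $k=\infty$.

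\medskip\noindent
{\it Keywords:} Multilayer Network, Clustering, Tree Densities, Sharp Threshold, Computational Gap.
\end{abstract}

\section{Introduction}

Consider $L$ undirected networks, called layers, on a common set of $n$ nodes. Node $i$ has a latent position $x_i$, and layer $l$ has a label $s(l)\in[M]=\{1,\dots,M\}$. Given the positions and the labels, the edges are independent and
\begin{equation}\label{eq:model}
\PP\{A\upl(i,i')=1\}=\rho\,W_{s(l)}(x_i,x_{i'}),\qquad i<i',\quad l\in[L].
\end{equation}
No low rank or block structure is imposed on the kernels $W_1,\dots,W_M$. We want to recover the label function $s$ exactly, up to a permutation of $[M]$. Sparsity is best measured by
\[
\lam=n\rho L,
\]
which is the order of the degree of a node summed over all layers.

Our starting point is the work of Pensky \cite{P25} on the diverse multiplex (DIMPLE) model, in which the kernels are generalized dot products. Its guarantee of perfect clustering requires $n\rho\sqrt L$ and $n\rho\min(n,L)$ to exceed powers of $\log n$. These conditions are compared there with the computational lower bound that \cite{LZZ} obtained for one particular two-block model. Two questions remain. What is the true threshold for a given model? For which models is the barrier $n\rho\sqrt L\asymp1$ real?

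We answer both. Each model has an {\it index} $k\in\{1,2,\dots,\infty\}$, the least number such that trees with at most $k$ edges distinguish any two of its kernels. A refinement procedure on $[M]$ further declares the model {\it resolvable} or not. With $\beta=L\log L/n$, the thresholds for $\lam$ have the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
Model & Any method & Polynomial time\\
\hline
$k<\infty$ (always resolvable) & $\max(\beta,\beta^{1/k})$ & $\max(\beta,\beta^{1/k})$\\
$k=\infty$, resolvable & $\max(\beta,1)$ & $\max(\beta,1)$\\
$k=\infty$, not resolvable & $\max(\beta,1)$ & $\max(\beta,\sqrt L)$\\
\hline
\end{tabular}
\end{center}
The necessity of $\sqrt L$ in the last entry is proved for polynomials of degree $D$, up to a factor $D^5$. All other entries are unconditional. We also find the exact constant whenever $\lam\to0$ or $\lam\to\infty$.

\subsection{Existing results and our contributions}

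\subsubsection{Previous results on clustering of layers and our contributions}
Mixtures of graphons on common nodes were considered in \cite{MSL}. Methods that estimate each layer separately, as in \cite{MSL} and \cite{P24}, need $n\rho\to\infty$. Tensor methods pool the layers. They were developed for mixtures of block models in \cite{JLLX} and \cite{LLX}, for layers of unequal sparsity in \cite{WLZ}, and for the DIMPLE model in \cite{P25}. The closest result to ours is that of Lyu, Li and Xia \cite{LLX}. They attain the optimal Chernoff exponent for a mixture of two block models, when $n\rho\min(n,L)$ exceeds a power of $\log n$ and the sum of the layers has a spectral gap. They ask whether statistical and computational limits differ in more general models.

All these methods learn the structure of the nodes, and their guarantees need $\lam\to\infty$. {\bf Our main contribution} is to show that layers can be clustered long before this structure can be learned, and to find exactly when (Theorem~\ref{thm:sparse}). For $\lam\to0$ there is an infinite sequence of sharp thresholds, one for each $k$. The order of the threshold for $k=2$ agrees with the one known for the bipartite block model \cite{NST}, applied to the matrix of degrees of nodes in layers. For $\lam\to\infty$ our constant is the Chernoff information of \cite{LLX}, which we obtain for all mixtures of kernels.

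\subsubsection{Relation to computational lower bounds and our contributions}
For two-block layers that are assortative or disassortative with equal probability, \cite{LZZ} gives low-degree evidence that detecting the node communities requires $n\rho\sqrt L\gtrsim1$, up to logarithms. Sums of squared layers \cite{LL} reach this level. {\bf Our contribution} is a dichotomy for clustering of layers in all models \eqref{eq:model} (Theorems~\ref{thm:dense} and \ref{thm:hard}). The lower bound uses the cumulant method of \cite{SW}. The algorithm learns the structure in stages, in the spirit of the staircase property \cite{ABM} and of tensor estimation with side information \cite{YX}.

\subsubsection{Relation to hypergraph models and graph limits and our contributions}
We show that for $\lam\to0$ the whole network is close in total variation to a forest with independent Poisson numbers of components (Theorem~\ref{thm:forest}). Related Poisson descriptions of components appear in \cite{AKLP} and \cite{Pen}. A component with $j$ edges acts as a hyperedge on $j$ layers. Accordingly, our constants are Chernoff--Hellinger divergences, and we use the scheme of preliminary clustering followed by likelihood tests. Both come from \cite{AS} and were carried over to hypergraphs in \cite{DW} and \cite{ZT}.

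For a general tensor of order $k$ and side $L$, efficient estimation is believed to need about $L^{k/2}$ observations \cite{BM}. At our threshold only about $L\log L$ components have $k$ edges. {\bf Our contribution} is to prove that tensors of tree densities have no such gap, even if all $L$ layers have different kernels (Theorem~\ref{thm:tensor}). We use weak regularity \cite{FK} and Grothendieck's inequality \cite{AN,GV}; an efficient regularity lemma for another class of sparse tensors is given in \cite{JST}. The key step, Lemma~\ref{lem:reflect}, rests on the gluing argument known as reflection positivity \cite{FLS}. Kernels with equal densities of all trees are studied in \cite{BR} and \cite{GR}.

\subsection{Notations}
Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. Positive constants $c,C$ do not depend on $n,L,\rho$. A kernel acts on $L^2(\nu)$ by $Wf(x)=\int W(x,y)f(y)\,d\nu(y)$.

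For arrays indexed by $I=I_1\times\dots\times I_j$, the scalar product and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the uniform probability measure on $I$. The squared norm of a finite collection of arrays is the sum of their squared $\|\cdot\|_2$ norms. For vectors $w=(w_1,\dots,w_j)$ put
\[
Y[w]=\langle Y,w_1\otimes\dots\otimes w_j\rangle,\qquad
\|Y\|_\square=\max\{|Y[w]|:\ \|w_1\|_\infty,\dots,\|w_j\|_\infty\le1\}.
\]
The maximum is attained at sign vectors. If $\cP$ is a partition of $[L]$ and $Y$ is indexed by $[L]^j$, then $Y_\cP$ is obtained by averaging $Y$ over products of cells. Since $Y_\cP[w]=Y[(w_1)_\cP,\dots,(w_j)_\cP]$, we have $\|Y_\cP\|_\square\le\|Y\|_\square$. A vector $v$ is {\it $\cP$-constant} if $v=v_\cP$. Finally, for $p,q>0$ and $u\in[0,1]$,
\[
d_u(p,q)=(1-u)p+uq-p^{1-u}q^u .
\]

\section{The multilayer kernel model}

\subsection{The network formulation}\label{sec:form}
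Let $(\cX,\nu)$ be a standard Borel probability space. A {\it kernel} is a symmetric measurable function $\cX^2\to[0,1]$. Given kernels $W^{(1)},\dots,W^{(L)}$, draw $x_1,\dots,x_n$ independently from $\nu$. Then join $i<i'$ in layer $l$ with probability $\rho W\upl(x_i,x_{i'})$, independently for all pairs and layers. Only the adjacency matrices $A\upl$ are observed. Put
\[
\Lam_j=n\lam^j/L=n^2\rho\,\lam^{j-1}.
\]
For small $\lam$, this is the order of the number of $j$-edge trees in the union of the layers that use a given layer.

To obtain the binary DIMPLE model, let $x$ consist of independent vectors $x^{(g)}$, one for each group $g$. A layer of group $g$ with loading matrix $B$ has the kernel $(x^{(g)})^TBy^{(g)}$. If $\cX$ is finite, we obtain mixtures of block models, with arbitrary dependence between their community structures.

\subsection{Assumptions}
\noindent{\bf A1.} $L\to\infty$ and $\rho\to0$ as $n\to\infty$.

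\smallskip\noindent
{\bf A2.} $W\upl=W_{s(l)}$, where $M\ge2$ and $W_1,\dots,W_M$ are fixed kernels, distinct in $L^2(\nu\otimes\nu)$. The labels are i.i.d., independent of the positions, with fixed probabilities $\pi_m>0$.

\smallskip\noindent
{\bf A3.} $W_m\ge a$ for all $m$ and some $a>0$.

\smallskip
Assumption {\bf A2} includes DIMPLE networks with loadings from a finite dictionary. There a label is a pair of a group and a loading matrix. Theorems~\ref{thm:forest} and \ref{thm:tensor} need neither {\bf A2} nor {\bf A3}. Our algorithms use $\rho$, $M$, $k$ and tuning constants, but not the kernels, $\nu$ or $\pi$. The lower bounds hold even if the model is known.

\section{Tree densities and their properties}\label{sec:trees}

\subsection{The index of a model}
Let $\cT_j$ contain one tree from each isomorphism class of trees with $j$ edges, and let $\aut F$ be the number of automorphisms of $F$. By Cayley's formula,
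\begin{equation}\label{eq:cayley}
\sum_{F\in\cT_j}\frac1{\aut F}=\frac{(j+1)^{j-1}}{(j+1)!}\le e^{j+1}.
\end{equation}
The {\it tree tensor} $T_F$ is indexed by assignments $\ell\in[L]^{E(F)}$ of layers to the edges of $F$:
\begin{equation}\label{eq:TF}
T_F(\ell)=\int\prod_{e=\{v,v'\}\in E(F)}W^{(\ell_e)}(y_v,y_{v'})\prod_{v}d\nu(y_v).
\end{equation}
Under {\bf A2}, it depends only on the colours $c_e=s(\ell_e)$, and we denote it by $t_F(c)$. For a marked edge $e$ and $c\in[M]^{E(F)\setminus e}$, write $t_F(m,c)$ for its value when $e$ has colour $m$. The {\it $j$-profile} of label $m$ is the finite vector
\[
\theta^{(j)}_m(F,e,c)=\frac{t_F(m,c)}{\aut F}\prod_{f\ne e}\pi_{c_f},\qquad F\in\cT_j,\ \ e\in E(F),\ \ c\in[M]^{E(F)\setminus e}.
\]
With $\min\emptyset=\infty$, define
\[
k(m,m')=\min\{j\ge1:\theta^{(j)}_m\ne\theta^{(j)}_{m'}\},\qquad k=\max_{m\ne m'}k(m,m').
\]
We call $k$ the {\it index}. The constants in our thresholds are
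\begin{align*}
I_k&=\min_{k(m,m')=k}\ \max_{u\in[0,1]}\ \sum_{F,e,c}d_u\big(\theta^{(k)}_m(F,e,c),\theta^{(k)}_{m'}(F,e,c)\big)\qquad(k<\infty),\\
J&=\min_{m\ne m'}\ \max_{u\in[0,1]}\ \frac12\iint d_u(W_m,W_{m'})\,d\nu\,d\nu .
\end{align*}
Both are positive.

\subsection{Two modes control a tree tensor}
The next lemma explains why high order causes no computational difficulty. If a partition of the layers fails to describe the tree tensors, the failure is already visible in a matrix.

\begin{lem}\label{lem:reflect}
Let the kernels $W\upl$ be arbitrary, let $\cP$ be a partition of $[L]$, and let $k\ge1$ and $0<\eps\le1$. Suppose that $|(T_F-(T_F)_\cP)[w]|\le\eps$ for all trees $F$ with at most $k$ edges and all $w_e\in[-1,1]^L$ of which at most two are not $\cP$-constant. Then, for all these trees,
\[
\|T_F-(T_F)_\cP\|_2^2\le\|T_F-(T_F)_\cP\|_\square\le2k\sqrt\eps .
\]
\end{lem}

\subsection{Resolvable models}
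For $K\subset[M]$ put $\bW_K=\sum_{m\in K}\pi_mW_m/\sum_{m\in K}\pi_m$. Given a partition $\cK$ of $[M]$, an integer $q\ge0$ and classes $K_1,\dots,K_q\in\cK$, not necessarily distinct, consider the functions
\begin{equation}\label{eq:probe}
f_y(x)=\prod_{b=1}^q\bW_{K_b}(x,y_b),\qquad y\in\cX^q .
\end{equation}
Refine $\cK$ as follows. Two labels $m,m'$ of the same class stay together if $W_mf_y=W_{m'}f_y$ for all $q$, all $K_1,\dots,K_q$ and almost all $y$. Starting from the one-class partition $\cK_0$, this gives partitions $\cK_1,\cK_2,\dots$, which are constant from $\cK_*=\cK_{M-1}$ on. The model is {\it resolvable} if $\cK_*$ consists of singletons. Only finitely many pairs are ever separated, so it suffices to use $q\le q_0$ for some finite $q_0$.

\begin{lem}\label{lem:stable}
There is a countably generated $\sigma$-field $\cF$ on $\cX$ with the following properties. For every $K\in\cK_*$, the kernel $\bW_K$ is almost everywhere equal to an $\cF\otimes\cF$-measurable function, and $W_mf=\bW_Kf$ for all $m\in K$ and all bounded $\cF$-measurable $f$. Moreover, every model with $k<\infty$ is resolvable.
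\end{lem}

\subsection{Examples}

\begin{ex}[DIMPLE networks]\label{ex:dimple}
Let $W_m(x,y)=(x^{(m)})^TB_my^{(m)}$ satisfy {\bf A3}. As in \cite{P25}, let the $x^{(m)}$ be independent with nonsingular covariance matrices, and let the $B_m$ be nonsingular. By {\bf A3}, $\EE x^{(m)}\ne0$. Hence the functions $W_m1=(x^{(m)})^TB_m\EE x^{(m)}$ are independent and nonconstant, and therefore distinct. Paths with two edges have densities $\langle W_m1,W_{m'}1\rangle$, so equal $2$-profiles would force $\|W_m1-W_{m'}1\|=0$. Thus $k\le2$. By Corollary~\ref{cor:phase}, for $L\log L\le n$, polynomial-time perfect clustering needs only $\rho\gg(n^3L/\log L)^{-1/2}$. This is below the condition of \cite{P25} by a factor of at least $\sqrt n$.
\end{ex}

\begin{ex}[Every index occurs]\label{ex:every}
Fix $k\ge1$ and write $k-1=r+r'$ with $r\le r'\le r+1$. Let $\nu$ be uniform on $[-1,1]$, let $P_r$ be the Legendre polynomials, and put
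\[
W_\pm(x,y)=\frac12+\frac{x+y}8\pm\frac{P_r(x)P_{r'}(y)+P_{r'}(x)P_r(y)}{16}.
\]
These two kernels take values in $[1/8,7/8]$ and have rank at most four. The model has index exactly $k$ (see Section~\ref{sec:proof_lemmas}).
\end{ex}

\begin{ex}[Infinite index]
If $W_m1\equiv1/2$ for all $m$, then all $j$-edge trees have density $2^{-j}$, so $k=\infty$. The model $W_m(x,y)=\frac12+\frac14x^{(m)}y^{(m)}$, with $x$ uniform on $\{\pm1\}^M$, is resolvable: for $q=1$ and $K_1=[M]$ one has $W_mf_y(x)=\frac14+\frac1{16}\pi_mx^{(m)}y^{(m)}$. The model $W_\pm(x,y)=\frac12\pm\frac14xy$, with $x$ uniform on $\{\pm1\}$, is resolvable exactly when $\pi_+\ne\pi_-$. The case $\pi_+=\pi_-$ is that of \cite{LZZ}.
\end{ex}

\section{Estimation and clustering techniques}

\subsection{Three subroutines}
{\it Cut norm.} By \cite{AN}, there are an absolute constant $C_0$ and a polynomial-time algorithm which, for any matrix $Y$, finds sign vectors with $Y[w_1,w_2]\ge\|Y\|_\square/C_0$. For a vector $Y$ we simply take its signs. Let $\|Y\|_*$ be the semidefinite relaxation of $\|Y\|_\square$ in which products of signs are replaced by scalar products of unit vectors. By Grothendieck's inequality, $\|Y\|_\square\le\|Y\|_*\le2\|Y\|_\square$. For three-way arrays, set $\|Y\|_*=\|Y\|_\square$.

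\smallskip\noindent
{\it Denoising.} For an array of counts $N$ on $I=I_1\times\dots\times I_j$ and a scale $p>0$, put
\begin{equation}\label{eq:Delta}
\Delta=p\,|I|/\max_b|I_b|.
\end{equation}
For $j=2,3$, let $\Den(N,p)$ minimize $\|Q\|_2$ over $[0,1]$-valued arrays with $\|Q-N/p\|_*\le2\Delta^{-1/4}$. It is zero if no such array exists. For matrices, this is a semidefinite program.

\smallskip\noindent
{\it Clustering of points.} Given points $\hat v_1,\dots,\hat v_L$ in a Euclidean space, call a point {\it central} if at least $\eta L$ points lie within distance $\eta$ of it. Join central points at distance at most $3\eta$. The procedure $\Clust_\eta$ returns the connected components, with all other points added to the first cluster.

\subsection{Clustering of layers when the total degree is small}\label{sec:alg_small}
Draw a Poisson variable with mean $n-n^{2/3}$ and keep that many nodes, or all of them if it exceeds $n$. Form the union of the layers as a multigraph in which every edge remembers its layer. For each connected component that is a tree, choose uniformly an isomorphism from its representative $F$ onto it. This defines some $\ell\in[L]^{E(F)}$. Let $N_F(\ell)$ be the number of components that produce $(F,\ell)$.

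\begin{alg}[Estimation of the tree tensors]\label{alg:tensor}\ \\
{\bf Input:} the components; $\rho$; integer $k$; constants $\eps,\gamma\in(0,1]$.\\
{\bf Output:} estimators $\widehat T_F$ for the trees with $1\le j\le k$ edges.\\
{\bf Steps:}\\
{\bf 1:} Put each component into a pilot sample with probability $\gamma$. Let $Y_F$ be the array of pilot counts multiplied by $\aut F/\{\gamma n(\lam/L)^j\}$. Set $\cP=\{[L]\}$.\\
{\bf 2:} For every $F$, every pair of its edges (one edge if $j=1$), and every choice of $\cP$-constant sign vectors on the other edges, contract $Y_F-(Y_F)_\cP$ with these vectors and apply the cut norm algorithm.\\
{\bf 3:} If this finds $w$ with $(Y_F-(Y_F)_\cP)[w]\ge\eps$, split the cells of $\cP$ by the two new sign vectors of one such $w$ and return to Step 2. Allow at most $1+4\eps^{-2}\sum_{j\le k}|\cT_j|$ splittings.\\
{\bf 4:} Set $\widehat T_F=\min\{1,(Y_F)_\cP\}$.
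\end{alg}

The number of cells is bounded in terms of $k$ and $\eps$, so the running time is polynomial.

\begin{alg}[The between-layer clustering for $\lam\to0$]\label{alg:sparse}\ \\
{\bf Input:} the components; $\rho$; index $k$; constants $\eta,\eps$.\quad {\bf Output:} labels $\hat s$.\\
{\bf Steps:}\\
{\bf 1:} Run Algorithm~\ref{alg:tensor} with $\gamma=\eta$. Let $\hat v_l$ consist of the slices $\{\ell_e=l\}$ of $\widehat T_F$ for all $F$ and $e$. Apply $\Clust_\eta$ to obtain preliminary labels $\tilde s$.\\
{\bf 2:} Compute $\hat\theta^{(j)}_m$, $j\le k$, from the formula for $\theta^{(j)}_m$. Replace $\pi$ by the proportions of $\tilde s$, and $t_F(c)$ by the average of $\widehat T_F$ over $\{\ell:\tilde s(\ell_e)=c_e\text{ for all }e\}$.\\
{\bf 3:} Let $S^{(j)}_l(F,e,c)$ count the components $(F,\ell)$ outside the pilot sample for which $\ell_e=l$, while $\ell_f\ne l$ and $\tilde s(\ell_f)=c_f$ for all $f\ne e$.\\
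{\bf 4:} Call $m$ a candidate for $l$ if $\|S^{(j)}_l/\{(1-\eta)\Lam_j\}-\hat\theta^{(j)}_m\|_\infty\le\eta$ for all $j<k$. Let $\hat s(l)$ be the candidate that maximizes
$\sum_{F,e,c}\{S^{(k)}_l\log\hat\theta^{(k)}_m-(1-\eta)\Lam_k\hat\theta^{(k)}_m\}$.
\end{alg}

\subsection{Clustering of layers when the total degree is large}

\begin{alg}[The between-layer clustering for $\lam\to\infty$]\label{alg:dense}\ \\
{\bf Input:} the layers; $\rho$; $M$; constants $\eta,q_0$.\quad {\bf Output:} labels $\hat s$.\\
{\bf Steps:}\\
{\bf 1:} From the first $\lfloor\eta n\rfloor$ nodes, compute labels $\tilde s$ by one of the Methods R, S, E below.\\
{\bf 2:} Restrict the layers to the other nodes. Let $\mathcal S_m$ be the set of odd $l$ with $\tilde s(l)=m$, and put $\widehat W_m=\max\{\eta,\Den(\sum_{l\in\mathcal S_m}A\upl,\rho|\mathcal S_m|)\}$. For even $l$, let $\hat s(l)$ maximize over $m$ the sum
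$\sum_{i<i'}\{A\upl(i,i')\log\widehat W_m(i,i')-\rho\widehat W_m(i,i')\}$.\\
{\bf 3:} Repeat Step 2 with odd and even layers exchanged.
\end{alg}

Among the nodes of Step 1, take $4M$ disjoint blocks of size $n'=\lfloor\eta n/(4M)\rfloor$. Given blocks $V_1,V_2$ and $f\in[0,1]^{V_1}$, retain each edge from $i\in V_1$ to $V_2$ with probability $f(i)$. Let $N(l,i')$ count the retained edges of layer $l$ at $i'\in V_2$, and put $\Probe(f)=\Den(N,\rho n')$.

\smallskip\noindent
{\it Method R (refinement).} Start from one cluster and perform $M-1$ rounds, each with three unused blocks $V_1,V_2,V_3$. For each current cluster $\widehat K$, sum its layers on $V_1\times V_3$ and denoise with scale $\rho|\widehat K|$, obtaining $\widehat W_{\widehat K}$. Apply $\Probe$ to all vectors
\[
\hat f_z(i)=\prod_{b\le q}\widehat W_{\widehat K_b}(i,z_b),\qquad z\in V_3^q,\quad q\le q_0 .
\]
For each $(q,\widehat K_1,\dots,\widehat K_q)$, the $l$-th rows of the results form an array on $V_3^q\times V_2$. Let $\hat v_l$ consist of these arrays and the indicators $1\{l\in\widehat K\}$. The new clusters are given by $\Clust_\eta$.

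\smallskip\noindent
{\it Method S (squares, in the spirit of \cite{LL}).} Take blocks $V_1,\dots,V_4$. Delete edges at $V_4$ at random so that their sparsity factor becomes $\rho'=\min\{\rho,n^{-1}\min(n,L)^{-1/4}\}$. For $i\in V_1$ and $z\in V_3$, let $N(i,z)$ count the pairs $(i',l)\in V_4\times[L]$ such that the neighbours of $i'$ in $V_1\cup V_3$ in layer $l$ are exactly $i$ and $z$. Apply $\Probe$ to each column of $\Den(N,\rho'^2n'L)$. Let $\hat v_l$ be the resulting array on $V_3\times V_2$, and apply $\Clust_\eta$.

\smallskip\noindent
{\it Method E (exhaustive).} Denoise the three-way adjacency tensor with scale $\rho$, and apply $\Clust_\eta$ to its $L$ slices.

\smallskip
Methods R and S run in polynomial time. Method E serves only to locate the statistical threshold.

\section{Theoretical analysis}\label{sec:theory}
We say that an estimator achieves {\it perfect clustering} if it equals $s$ up to a permutation of labels with high probability. Perfect clustering is {\it impossible} if, for every estimator, this probability tends to zero.

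\subsection{Poisson approximation and estimation of the tree tensors}
Put $\bW=L^{-1}\sum_lW\upl$ and $g=\bW1$. Let $\widetilde T_F(\ell)$ be the integral \eqref{eq:TF} with the additional factor $\prod_ve^{-\lam g(y_v)}$, and let
\begin{equation}\label{eq:mu}
\mu_F(\ell)=\frac{n(\lam/L)^j}{\aut F}\,\widetilde T_F(\ell),\qquad F\in\cT_j,\quad j\ge0 .
\end{equation}
The {\it Poisson forest} is the disjoint union of independent Poisson$(\mu_F(\ell))$ numbers of copies of each $(F,\ell)$, with its nodes numbered at random.

\begin{thm}\label{thm:forest}
Let the kernels $W\upl$ be arbitrary and let $\lam\le1/2$. The network of Section~\ref{sec:form} with a Poisson$(n)$ number of nodes is within total variation distance $C\lam$ of the Poisson forest, where $C$ is an absolute constant.
\end{thm}

\begin{thm}\label{thm:tensor}
Fix any integer $k\ge1$ and $\eps,\gamma\in(0,1]$. Let $\lam\to0$ and $\Lam_k\to\infty$, and let the kernels $W\upl$ be arbitrary, possibly depending on $n$. Then, with high probability, Algorithm~\ref{alg:tensor} gives $\|\widehat T_F-T_F\|_2\le C_k\,\eps^{1/4}$ for all trees with at most $k$ edges, where $C_k$ depends only on $k$.
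\end{thm}

\subsection{Thresholds for the between-layer clustering}

\begin{thm}\label{thm:sparse}
Let {\bf A1}--{\bf A3} hold, let $k$ be the index, and let $\lam\to0$.
\begin{itemize}
\item[(i)] If $k<\infty$ and $\displaystyle\liminf\frac{n\lam^kI_k}{L\log L}>1$, then Algorithm~\ref{alg:sparse} achieves perfect clustering in polynomial time, provided that $\eta$ and then $\eps$ are small enough constants.
\item[(ii)] If $k<\infty$ and $\displaystyle\limsup\frac{n\lam^kI_k}{L\log L}<1$, or if $k=\infty$, then perfect clustering is impossible.
\end{itemize}
\end{thm}

The threshold of Theorem~\ref{thm:sparse} lies in the range $\lam\to0$ exactly when $L\log L=o(n)$. In this range, a node has no edge in any layer with probability at least $1-\lam$. Hence neither communities nor latent positions can be recovered for more than a vanishing fraction of the nodes.

\begin{thm}\label{thm:dense}
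Let {\bf A1}--{\bf A3} hold.
\begin{itemize}
\item[(i)] Let $\lam\to\infty$ and $\liminf n^2\rho J/\log L>1$. For $q_0$ large enough and $\eta$ small enough, Algorithm~\ref{alg:dense} achieves perfect clustering with Method E. It does so in polynomial time with Method R if the model is resolvable, and with Method S if $n\rho\sqrt L\to\infty$.
\item[(ii)] If $\limsup n^2\rho J/\log L<1$, then perfect clustering is impossible, whatever $\lam$ is.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:phase}
Let {\bf A1}--{\bf A3} hold. Put $\beta=L\log L/n$ and $\lam_*=\max(\beta,\beta^{1/k})$, where $\beta^{1/\infty}=1$. If $\lam/\lam_*\to0$, perfect clustering is impossible. If $\lam/\lam_*\to\infty$, it can be achieved, and in polynomial time whenever the model is resolvable.
\end{cor}

It remains to treat models that are not resolvable. Let $\chi=1\{s(1)=s(2)\}$. Perfect clustering estimates $\chi$ with vanishing mean squared error. Let $\sigma^2$ be the expected conditional variance of $\chi$ given the classes of $\cK_*$ that contain $s(1)$ and $s(2)$. It is positive exactly when the model is not resolvable.

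\begin{thm}\label{thm:hard}
Let {\bf A2} and {\bf A3} hold, and let $D\ge1$ satisfy $D^5n\rho\sqrt L\le a/128$. Then every polynomial $f$ of degree at most $D$ in the entries of $A^{(1)},\dots,A^{(L)}$ satisfies
\[
\EE(f-\chi)^2\ge\sigma^2-L^{-1/2}.
\]
\end{thm}

\section{Discussion}
The cost of clustering the layers is set by the smallest pattern that distinguishes them. When trees suffice, each additional edge changes the threshold by a power of $n/(L\log L)$, and no computational gap appears. The barrier $n\rho\sqrt L\asymp1$ requires the exact cancellations of Lemma~\ref{lem:stable}. It is absent, for instance, from the DIMPLE networks of Example~\ref{ex:dimple}.

Several limitations should be noted. When $\lam$ tends to a positive constant, we determine the order of the threshold but not its value. The sharp thresholds concern binary layers and finitely many kernels; for layers whose loadings all differ, we prove only Theorems~\ref{thm:forest} and \ref{thm:tensor}. Theorem~\ref{thm:hard} is a bound for low-degree polynomials, and for other efficient algorithms it is only evidence. Finally, the constants in the running times are large, and we make no claim about performance on networks of moderate size.

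\begin{thebibliography}{99}
\small
\bibitem{ABM} Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. {\it COLT}.
\bibitem{AS} Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. {\it FOCS}.
\bibitem{AN} Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. {\it SIAM J. Comput.} {\bf 35}.
\bibitem{AKLP} Andreis, L., K\"onig, W., Langhammer, H. and Patterson, R. (2021). A large-deviations principle for all the components in a sparse inhomogeneous random graph. arXiv:2111.13200.
\bibitem{BM} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. {\it COLT}.
\bibitem{BR} Bollob\'as, B. and Riordan, O. (2008). Sparse graphs: metrics and random models. arXiv:0812.2656.
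\bibitem{DW} Dumitriu, I. and Wang, H. (2023). Optimal and exact recovery on the general non-uniform hypergraph stochastic block model. arXiv:2304.13139.
\bibitem{FLS} Freedman, M., Lov\'asz, L. and Schrijver, A. (2007). Reflection positivity, rank connectivity, and homomorphism of graphs. {\it J. Amer. Math. Soc.} {\bf 20}.
\bibitem{FK} Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. {\it Combinatorica} {\bf 19}.
\bibitem{GR} Greb\'{\i}k, J. and Rocha, I. (2019). Fractional isomorphism of graphons. arXiv:1909.04122.
\bibitem{GV} Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. {\it Probab. Theory Related Fields} {\bf 165}.
\bibitem{JST} Jeronimo, F. G., Srivastava, S. and Tulsiani, M. (2021). Near-linear time decoding of Ta-Shma's codes via splittable regularity. {\it STOC}.
\bibitem{JLLX} Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. {\it Ann. Statist.} {\bf 49}.
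\bibitem{LP} Last, G. and Penrose, M. (2018). {\it Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{LL} Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. {\it J. Amer. Statist. Assoc.} {\bf 118}.
\bibitem{LZZ} Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. {\it Ann. Statist.} {\bf 52}.
\bibitem{LLX} Lyu, Z., Li, T. and Xia, D. (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.
\bibitem{MSL} Mukherjee, S. S., Sarkar, P. and Lin, L. (2016). On clustering network-valued data. arXiv:1606.02401.
\bibitem{NST} Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. {\it IEEE Trans. Inform. Theory} {\bf 68}.
\bibitem{Pen} Penrose, M. D. (2015). Inhomogeneous random graphs, isolated vertices, and Poisson approximation. arXiv:1507.07132.
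\bibitem{P24} Pensky, M. (2024). Signed diverse multiplex networks: clustering and inference. arXiv:2402.10242.
\bibitem{P25} Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.
\bibitem{SW} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. {\it Ann. Statist.} {\bf 50}.
\bibitem{WLZ} Wang, X., Li, G. and Zhang, W. (2026). Sparsity-corrected tensor clustering for multi-layer networks. arXiv:2610.22859.
\bibitem{YX} Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. {\it Proc. ACM Meas. Anal. Comput. Syst.} {\bf 6}.
\bibitem{ZT} Zhang, Q. and Tan, V. Y. F. (2023). Exact recovery in the general hypergraph stochastic block model. {\it IEEE Trans. Inform. Theory} {\bf 69}.
\end{thebibliography}

\section{Supplementary Material}

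\subsection{Supplementary lemmas}

\begin{lem}\label{lem:den}
Let an array $N$ of fixed order $j$ either have independent Poisson entries, or be a sum of independent nonnegative arrays, each with sum of entries at most $2$. Let $\EE N=pQ$ with $0\le Q\le1$, and let $\Delta$ in \eqref{eq:Delta} be large enough. Then, with probability at least $1-e^{-c\sqrt\Delta}$,
\[
\|N/p-Q\|_\square\le\Delta^{-1/4}.
\]
On this event, for $j=2,3$,
\begin{equation}\label{eq:den}
\|\Den(N,p)-Q\|_2^2\le2\|Q-Q'\|_1+6r\Delta^{-1/4}
\end{equation}
for every $[0,1]$-valued $Q'$ that is constant on each of $r$ product sets partitioning $I$.
\end{lem}

\begin{proof}
For sign vectors $w$, the variable $|I|\,N[w]$ is a sum of independent terms bounded by $2$, with total variance at most $2p|I|$. In the Poisson case it is a limit of such sums. By Bernstein's inequality, it deviates from its mean by more than $\Delta^{-1/4}p|I|$ with probability at most $2\exp(-c\sqrt\Delta\max_b|I_b|)$. There are at most $2^{j\max_b|I_b|}$ choices of $w$, which proves the first claim.

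On this event, $Q$ is feasible. So $\widehat Q=\Den(N,p)$ satisfies $\|\widehat Q\|_2\le\|Q\|_2$ and $\|\widehat Q-Q\|_\square\le3\Delta^{-1/4}$. Therefore
\[
\|\widehat Q-Q\|_2^2\le2\langle Q-\widehat Q,Q\rangle\le2\|Q-Q'\|_1+2r\|\widehat Q-Q\|_\square.\qedhere
\]
\end{proof}

We use \eqref{eq:den} with $\Delta\to\infty$ in two situations.
\begin{itemize}
\item[(D1)] $Q$ is within $o_P(1)$ in $\|\cdot\|_1$ of $(W(x_i,x_{i'}))$ for a fixed kernel $W$, or of $(W_{s(l)}(x_i,x_{i'}))$. Kernels are $L^1$-limits of step functions, so the error is $o_P(1)$.
\item[(D2)] $Q$ is a matrix with at most $M$ distinct rows. Rounding its entries down to multiples of $\xi$ gives $Q'$ with $r\le M(1+1/\xi)^M$. So the expected squared error is $o(1)$, uniformly in $Q$.
\end{itemize}

\begin{lem}\label{lem:clust}
Let $[L]$ be divided into classes of size at least $2\eta L$, with centres more than $6\eta$ apart. Suppose that the mean squared distance from $\hat v_l$ to the centre of its class is at most $\xi<\eta^3/4$. Then $\Clust_\eta$ returns the right number of clusters and misplaces at most $4\xi L/\eta^2$ points.
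\end{lem}

\begin{proof}
Call a point good if it is within $\eta/2$ of its centre. At most $4\xi L/\eta^2<\eta L$ points are not good. Hence every good point is central. Also, every central point is within $\eta$ of a good point, and so within $3\eta/2$ of a centre. Two central points are joined exactly when they are near the same centre.
\end{proof}

\begin{lem}\label{lem:plug}
Let $S_\alpha$ be finitely many independent Poisson or Bernoulli variables with means $\kappa\tilde p_\alpha$, where $\tilde p_\alpha\in[0,1]$. Put $\mathcal L(p)=\sum_\alpha(S_\alpha\log p_\alpha-\kappa p_\alpha)$. If $p,q,\hat p,\hat q$ have entries in $[b,1]$, $b>0$, then for $u\in[0,1]$,
\[
\log\PP\{\mathcal L(\hat q)\ge\mathcal L(\hat p)\}\le-\kappa\sum_\alpha\Big\{d_u(p_\alpha,q_\alpha)-C_b\big(|\tilde p_\alpha-p_\alpha|+|\hat p_\alpha-p_\alpha|+|\hat q_\alpha-q_\alpha|\big)\Big\}.
\]
\end{lem}

\begin{proof}
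We have $\log\EE e^{tS_\alpha}\le\kappa\tilde p_\alpha(e^t-1)$ for all real $t$. By Markov's inequality, the left side is at most
$\kappa\sum_\alpha[\tilde p_\alpha\{(\hat q_\alpha/\hat p_\alpha)^u-1\}-u(\hat q_\alpha-\hat p_\alpha)]$.
The summand is Lipschitz in $(\tilde p_\alpha,\hat p_\alpha,\hat q_\alpha)$, and equals $-d_u(p_\alpha,q_\alpha)$ at $(p_\alpha,p_\alpha,q_\alpha)$.
\end{proof}

\begin{lem}\label{lem:confuse}
Let $P,Q$ be equivalent laws, $Z=\log(dQ/dP)$ and $\psi(u)=-\log\EE_Pe^{uZ}$. If $|\psi''|\le v$ on $(0,1)$, then the event $|Z|\le\sqrt{2v}$ has probability at least $\frac12\exp(-\max_{[0,1]}\psi-\sqrt{2v})$ under both $P$ and $Q$.
\end{lem}

\begin{proof}
Since $\psi(0)=\psi(1)=0$, some $u\in(0,1)$ has $\psi'(u)=0$. Under $dP_u=e^{uZ+\psi(u)}dP$, the variable $Z$ has mean zero and variance at most $v$. So the event has $P_u$-probability at least $1/2$. Now use $dP=e^{-uZ-\psi(u)}dP_u$ and $dQ=e^{(1-u)Z-\psi(u)}dP_u$.
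\end{proof}

\subsection{Proofs of statements in Section~\ref{sec:theory}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:forest}]
We compare the two laws together with the latent positions. Let $\bar n$ be the number of nodes and $G$ the set of edges $(i,i',l)$, $i<i'$. Put $w(x,G)=\prod_{(i,i',l)\in G}\rho W\upl(x_i,x_{i'})$. With respect to counting measure and powers of $\nu$, the network has density
\[
\mathfrak p(\bar n,x,G)=e^{-n}\frac{n^{\bar n}}{\bar n!}\,w(x,G)\prod_{(i,i',l)\notin G}\{1-\rho W\upl(x_i,x_{i'})\}.
\]
Let $\mathfrak m$ be the measure on triples $(v,x,G)$, where $v\ge1$, $x\in\cX^v$ and $G$ is a tree on $[v]$, with density
\[
\frac{n^v}{v!}\,w(x,G)\prod_{i\le v}e^{-\lam g(x_i)} .
\]

We first compute its mass $\zeta$. Consider the branching process whose root has law $\nu$, and in which a particle at $x$ has children through layer $l$ with Poisson intensity $n\rho W\upl(x,y)\,d\nu(y)$. The mean number of children is $\lam g(x)\le1/2$, so the process is finite. Give the root the number $1$ and number the other particles at random. The resulting triple has density $n^{v-1}w(x,G)\prod_ie^{-\lam g(x_i)}/(v-1)!$, so its law is $(v/n)\,d\mathfrak m$. Hence $\int v\,d\mathfrak m=n$. By the symmetry of $\mathfrak m$ in the nodes,
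\[
\int2(v-1)\,d\mathfrak m=\int v\deg(1)\,d\mathfrak m=n\lam\int g\,d\nu .
\]
Thus $\zeta=n-\frac12n\lam\int g\,d\nu$.

Take a Poisson process with intensity $\mathfrak m$, form the union of its trees, and number the nodes at random. There are $v!/\aut F$ trees on $[v]$ of shape $F$, so forgetting the positions gives the Poisson forest. A numbered forest with components of sizes $v_1,\dots,v_r$ arises from $r!\prod v_b!$ pairs of an ordered list of trees and a numbering. Therefore the density is
\[
\mathfrak q(\bar n,x,G)=e^{-\zeta}\frac{n^{\bar n}}{\bar n!}\,w(x,G)\prod_{i\le\bar n}e^{-\lam g(x_i)}
\]
on forests, and zero elsewhere.

A forest has at most $\bar n$ edges, and $\rho L=\lam/n$. Expanding the logarithms, we obtain on forests $\log(\mathfrak q/\mathfrak p)=R+O(\rho\bar n+\rho^2L\bar n^2)$, where
\[
R=\frac{\lam}{2n}\Big\{\sum_{i\ne i'}\bW(x_i,x_{i'})-2n\sum_ig(x_i)+n^2\int g\,d\nu\Big\}.
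\]
Under $\mathfrak p$, the expression in braces is the double integral of $\bW$ with respect to a compensated Poisson process of intensity $n\nu$. Its second moment is $2n^2\iint\bW^2$ \cite[Chapter 12]{LP}. So $\EE|R|\le\lam$, and the remainder also has mean $O(\lam)$. The expected number of cycles, double edges included, is at most $\sum_{j\ge2}\lam^j$. Since $(1-t)_+\le|\log t|$, the total variation distance $\EE_{\mathfrak p}(1-\mathfrak q/\mathfrak p)_+$ is $O(\lam)$.
\end{proof}

\noindent{\bf Reduction to independent counts.}
With high probability, a Poisson variable of mean $n-n^{2/3}$ is at most $n$, and one of mean $n+n^{2/3}$ is at least $n$. Our algorithms use a network of the first size. In lower bounds we may give the statistician a network of the second size. Either change multiplies $\lam$ and each $\Lam_j$ by $1+o(1)$, so we continue to write $n$ for the mean. The function $\mu_F$ is invariant under automorphisms of $F$, so the random isomorphisms of Section~\ref{sec:alg_small} preserve the joint law of the counts in the Poisson forest. Theorem~\ref{thm:forest} is uniform in the kernels, and hence in $s$. For $\lam\to0$ we may therefore assume that, given $s$, the data are independent Poisson variables $N_F(\ell)$ with means \eqref{eq:mu}.

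\begin{proof}[\bf Proof of Theorem~\ref{thm:tensor}]
We have $|\widetilde T_F-T_F|\le(k+1)\lam$. Apply Lemma~\ref{lem:den} to the pilot counts, with $\Delta=\gamma\Lam_j/\aut F\to\infty$. It gives
\[
\delta:=\max_F\|Y_F-T_F\|_\square=o_P(1).
\]
Assume $\delta\le\eps/4$. If Step 3 refines $\cP$ to $\cP'$, then all the vectors $w_e$ are $\cP'$-constant, and
\[
\|(T_F)_{\cP'}-(T_F)_\cP\|_2\ge((T_F)_{\cP'}-(T_F)_\cP)[w]=(T_F-(T_F)_\cP)[w]\ge\eps-2\delta\ge\eps/2 .
\]
By Pythagoras' theorem, $\sum_F\|(T_F)_\cP\|_2^2$ grows by at least $\eps^2/4$. This sum never exceeds $\sum_{j\le k}|\cT_j|$, so the algorithm stops before the limit in Step 3.

At that point, the guarantee of the cut norm algorithm and multilinearity show that the hypothesis of Lemma~\ref{lem:reflect} holds with $\min(1,C_0\eps+2\delta)$ in place of $\eps$. Hence $\|T_F-(T_F)_\cP\|_2^2\le Ck\sqrt\eps$. Finally, summing over the products of cells,
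\[
\|\widehat T_F-(T_F)_\cP\|_2^2\le\|(Y_F-T_F)_\cP\|_1\le|\cP|^k\delta=o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sparse}(i)]
The slices of the true tensors at $l$ form a point $v_{s(l)}$ that depends on $l$ only through its label. For $m\ne m'$, in probability,
\[
\|v_m-v_{m'}\|^2\to\sum_{j\le k}\ \sum_{F,e,c}\{t_F(m,c)-t_F(m',c)\}^2\prod_{f\ne e}\pi_{c_f}>0 .
\]
Choose $\eta$ so that these limits exceed $36\eta^2$ and $\liminf(1-\eta)\Lam_kI_k/\log L>1$. Require also that $2\eta$ be smaller than every $\pi_m$ and every nonzero $\|\theta^{(j)}_m-\theta^{(j)}_{m'}\|_\infty$ with $j<k$.

By Theorem~\ref{thm:tensor} and Lemma~\ref{lem:clust}, for small $\eps$ and after relabelling, $\tilde s$ errs on at most $C\sqrt\eps\,L/\eta^2$ layers with high probability. Condition on $s$ and the pilot sample. The remaining counts are independent Poisson variables with means $(1-\eta)\mu_F(\ell)$. Fix $\xi\in(0,\eta/3)$. If $\eps$ is small enough, then with high probability, for all $j\le k$, $m$ and $l$,
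\[
\|\hat\theta^{(j)}_m-\theta^{(j)}_m\|_\infty\le\xi,\qquad
\Big\|\frac{\EE S^{(j)}_l}{(1-\eta)\Lam_j}-\theta^{(j)}_{s(l)}\Big\|_\infty\le\xi .
\]
The second bound holds for every $l$, whether or not $\tilde s(l)$ is correct. Indeed, $\tilde s$ only selects the tuples $(\ell_f)_{f\ne e}$, and at most $Ck\sqrt\eps\,L^{j-1}/\eta^2$ of these contain a misplaced layer.

For $j<k$ we have $\Lam_j/\log L\to\infty$. By the Poisson tail bound and a union bound, all entries of all $S^{(j)}_l/\{(1-\eta)\Lam_j\}$, $j<k$, are within $\xi$ of their means with high probability. The candidates for $l$ are then exactly $s(l)$ and the labels $m'$ with $k(s(l),m')=k$.

The entries of $S^{(k)}_l$ are independent, since they count disjoint sets of pairs $(F,\ell)$. By {\bf A3}, the profiles have positive entries. Hence, for small $\xi$, Lemma~\ref{lem:plug} shows that such a label $m'$ scores at least as high as $s(l)$ with probability at most $\exp\{-(1-\eta)\Lam_k(I_k-C\xi)\}$. This is $o(1/L)$ if $\xi$ is small enough. A union bound over $l$ and $m'$ completes the proof.
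\end{proof}

\noindent{\bf A criterion for impossibility.}
It suffices to show that, given the data and any additional information, the posterior probability $\Pi(s)$ of the true labels tends to zero in probability. Indeed, every estimator satisfies $\PP(\hat s=s)\le\xi+\PP\{\Pi(s)>\xi\}$ for all $\xi>0$. Allowing permutations of the labels costs a factor of at most $M!$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:sparse}(ii)]
Take $m\ne m'$ with $k(m,m')=k$, attaining the minimum in $I_k$ if $k<\infty$. Reveal the number of layers with each label. This determines $g$, which is held fixed below. Write $\tilde t_F(c)$ for the value of $\widetilde T_F$ at colours $c$.

{\it Step 1: small trees.} Let $F$ have $j<k$ edges, and let $c'$ be obtained from $c$ by interchanging $m$ and $m'$ on some edges. Expand $\exp\{-\lam\sum_vg(y_v)\}$ in powers of $\lam$. A factor $g(y_v)$ attaches a new leaf at $v$ and averages over the colour of the new edge. Thus the term of order $r$ is a linear combination of densities of trees with $j+r$ edges. If $j+r<k$, these densities do not change when $m$ and $m'$ are interchanged on one edge, and hence on any set of edges.

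If $k=\infty$, it follows that $\tilde t_F(c)=\tilde t_F(c')$ for all $F$. The posterior is then invariant under all rearrangements of the labels $m$ and $m'$, so $\Pi(s)\to0$. From now on, let $k<\infty$. Taylor's formula gives
\begin{equation}\label{eq:small}
|\tilde t_F(c)-\tilde t_F(c')|\le C\lam^{\max(k-j,0)}\qquad\text{for all }j\ge1,\ F\in\cT_j .
\end{equation}
By assumption, $\Lam_kI_k\le(1-2\gamma)\log L$ for some $\gamma>0$ and all large $n$.

{\it Step 2: removing interactions.} Let $\cH=\{l\le L/\log^2L:s(l)\in\{m,m'\}\}$. Reveal $\cH$ and all labels outside it. Call $(F,\ell)$ multiple if $\ell_e\in\cH$ for at least two edges $e$. For a multiple pair, let $\mu^-$ and $\mu^+$ be the minimum and the maximum of $\mu_F(\ell)$ over all labellings in $\{m,m'\}^\cH$. Take independent Poisson variables $N^-$ and $N^+$ with means $\mu^-$ and $\mu^+-\mu^-$, independent of the labels in $\cH$. Realize $N_F(\ell)$ as
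\[
N^-+\text{Binomial}\big(N^+,\ (\mu_F(\ell)-\mu^-)/(\mu^+-\mu^-)\big).
\]
Reveal all $N^\pm$. Call $l\in\cH$ touched if it occurs in a multiple pair with $N^+>0$, and reveal the labels of the touched layers. The conditional law of the multiple counts now does not depend on the remaining labels.

By \eqref{eq:cayley} and \eqref{eq:small}, a given layer is touched with probability at most
\[
C\sum_{j\ge2}e^{j+1}j^2|\cH|L^{j-2}\,n(\lam/L)^j\lam^{\max(k-j,0)}=O(\Lam_k|\cH|/L)=o(1).
\]
So, with high probability, each of the labels $m,m'$ has at least $cL/\log^2L$ untouched layers in $\cH$.

{\it Step 3: a single layer.} For an untouched $l\in\cH$, consider the counts $N_F(\ell)$ in which exactly one edge has its layer in $\cH$, and this layer is $l$. Given the labels, these families are independent for different $l$. Their means are $\mu_\alpha$ if $s(l)=m$ and $\mu'_\alpha$ if $s(l)=m'$, and both are determined by the revealed information. Let $Z_l$ be the log-likelihood ratio. In the notation of Lemma~\ref{lem:confuse},
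\[
\psi(u)=\sum_\alpha d_u(\mu_\alpha,\mu'_\alpha),\qquad
|\psi''(u)|=\sum_\alpha\mu_\alpha^{1-u}(\mu'_\alpha)^u\log^2(\mu'_\alpha/\mu_\alpha).
\]
By {\bf A3}, $\mu'_\alpha/\mu_\alpha\in[a,1/a]$. So both summands are at most $C\mu_\alpha(\mu'_\alpha/\mu_\alpha-1)^2$. The means of the terms with $j$ edges add up to at most $je^{j+1}\Lam_j$. Hence all terms with $j>k$ together contribute $O(\lam\Lam_k)$. For $j<k$, {\bf A3} and \eqref{eq:small} give $\mu'_\alpha/\mu_\alpha=1+O(\lam^{k-j})$, so these terms contribute $O(\Lam_j\lam^{2(k-j)})=O(\lam\Lam_k)$.

For $j=k$ we use $\tilde t_F=t_F+O(\lam)$, the convergence of the label proportions outside $\cH$ to $\pi$, and the homogeneity of $d_u$. Altogether, with high probability,
\[
\max_{[0,1]}\psi=\Lam_k\{I_k+o(1)\}\le(1-\gamma)\log L,\qquad|\psi''|\le C\log L .
\]
By Lemma~\ref{lem:confuse}, the independent events $|Z_l|\le C\sqrt{\log L}$ have probability at least $L^{-1+\gamma-o(1)}$. With high probability, they occur for at least $L^{\gamma/2}$ untouched layers of each of the two labels.

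{\it Step 4: the posterior.} The posterior of the untouched labels is proportional to the product of the likelihoods of Step 3, on the labellings with the revealed totals. Exchange the labels of two of the layers just found, one of each kind. This preserves the totals and multiplies the posterior by at least $e^{-2C\sqrt{\log L}}$. There are at least $L^\gamma$ such exchanges. Hence $\Pi(s)\le L^{-\gamma}e^{2C\sqrt{\log L}}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dense}(i)]
Both $\lam$ and $n^2\rho$ tend to infinity. We first show that $\tilde s$ errs on $o_P(L)$ layers.

{\it Method E.} Here $\Delta\asymp\min(\lam,n^2\rho)$. By (D1), the mean squared distance from the denoised slices to the matrices $(W_{s(l)}(x_i,x_{i'}))$ is $o_P(1)$. The distances between these $M$ matrices converge to $\|W_m-W_{m'}\|_{L^2}>0$. So Lemma~\ref{lem:clust} applies for small $\eta$.

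{\it Method R.} We prove by induction that after $r$ rounds the clusters correspond to the classes of $\cK_r$, with $o_P(L)$ errors. This is trivial for $r=0$. Given $s$, the current clusters are independent of the new blocks. The average of the kernels in the cluster $\widehat K$ is uniformly within $o_P(1)$ of $\bW_K$. By (D1) with $\Delta\asymp\lam$,
\[
\|\widehat W_{\widehat K}-(\bW_K(x_i,x_z))\|_2=o_P(1).
\]
Write $x_z=(x_{z_1},\dots,x_{z_q})$ for $z\in V_3^q$. All factors lie in $[0,1]$, so the average of $|\hat f_z(i)-f_{x_z}(x_i)|^2$ over $i$ and $z$ is $o_P(1)$, with $f_y$ as in \eqref{eq:probe}.

Given the positions and the labels, the edges between $V_1$ and $V_2$ are independent of $\hat f_z$. In $\Probe(\hat f_z)$ we have $\Delta\asymp\min(\lam,n^2\rho)$ and
\[
Q(l,i')=\frac1{n'}\sum_{i\in V_1}W_{s(l)}(x_{i'},x_i)\,\hat f_z(i).
\]
By (D2), the squared denoising error, averaged over $z$, is $o_P(1)$. Now replace $\hat f_z(i)$ by $f_{x_z}(x_i)$, and then the average over $i$ by an integral. Each replacement has mean squared error $o_P(1)$. So the arrays in $\hat v_l$ are, in mean square over $l$, within $o_P(1)$ of the arrays $((W_{s(l)}f_{x_z})(x_{i'}))_{z,i'}$. By the law of large numbers for bounded V-statistics, the squared distance between the latter collections for labels $m$ and $m'$ converges to
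\[
\sum_{q\le q_0}\ \sum_{K_1,\dots,K_q\in\cK_r}\int\|(W_m-W_{m'})f_y\|_{L^2}^2\,d\nu^{\otimes q}(y).
\]
Once the cluster indicators are included, the limiting distance is zero exactly when $m$ and $m'$ lie in the same class of $\cK_{r+1}$. The nonzero limits do not depend on $\eta$. Choose one centre for each class and apply Lemma~\ref{lem:clust} to complete the induction. For a resolvable model, the classes of $\cK_{M-1}$ are the single labels.

{\it Method S.} We have $n\rho'\to0$ and $\Delta=(n'\rho')^2L\to\infty$. Given the positions and the labels, the pairs $(i',l)$ contribute independently to $N$, and each contributes at most one count. The pair contributes to $(i,z)$ with probability
\[
\rho'^2\,W_{s(l)}(x_i,x_{i'})W_{s(l)}(x_z,x_{i'})\{1-O(n\rho')\}.
\]
By (D1), the denoised matrix is within $o_P(1)$ of $(\Gamma(x_i,x_z))$, where $\Gamma=\sum_m\pi_mW_m^2$ and the squares are operator squares. As in Method R, the squared distances between the centres converge to
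\[
\int\|(W_m-W_{m'})\Gamma(\cdot,y)\|_{L^2}^2\,d\nu(y).
\]
Suppose this is zero. Then $W_m-W_{m'}$ vanishes on the closure of the range of $\Gamma$, which is $(\ker\Gamma)^\perp$. It also vanishes on $\ker\Gamma$, because $\langle f,\Gamma f\rangle=\sum_m\pi_m\|W_mf\|^2$. Hence $m=m'$, and Lemma~\ref{lem:clust} applies.

{\it Steps 2 and 3.} By (D1), $\|\widehat W_m-(W_m(x_i,x_{i'}))\|_2=o_P(1)$ if $\eta\le a$. Given the positions and the labels, the entries of an even layer on the remaining nodes are independent of these estimators. By Lemma~\ref{lem:plug} and the law of large numbers, on an event of probability tending to one, each even layer has conditional error probability at most
\[
M\exp\{-(1-\eta)^2n^2\rho\,(J-o(1))\}.
\]
This is $o(1/L)$ for small $\eta$. The odd layers are treated in the same way.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dense}(ii)]
Reveal the positions, so that the layers become independent. Let $m,m'$ attain the minimum in $J$, and let $Z_l$ be the log-likelihood ratio of layer $l$ between these labels. With $p=\rho W_m(x_i,x_{i'})$ and $q=\rho W_{m'}(x_i,x_{i'})$,
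\[
\psi(u)=-\sum_{i<i'}\log\{p^{1-u}q^u+(1-p)^{1-u}(1-q)^u\}=\sum_{i<i'}\{d_u(p,q)+O(\rho^2)\}.
\]
On $[a,1]^2$, the function $d_u$ is uniformly Lipschitz in $u$. So, for some $\gamma>0$, with high probability $\max\psi=n^2\rho\{J+o(1)\}\le(1-\gamma)\log L$. Under the tilted law, each edge is present with probability $O(\rho)$ and has a bounded log-odds ratio. Thus $|\psi''|\le Cn^2\rho\le C\log L$. By Lemma~\ref{lem:confuse}, with high probability at least $L^{\gamma/2}$ layers with label $m$ have $|Z_l|\le C\sqrt{\log L}$. Changing any one of these labels to $m'$ multiplies the posterior by $L^{o(1)}$. Hence $\Pi(s)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:phase}]
Note that $n^2\rho/\log L=\lam/\beta$ and $\Lam_k/\log L=\lam^k/\beta$. It is enough to argue along subsequences.

Let $\lam/\lam_*\to0$. If $\beta\ge1$, then $\lam/\beta\to0$ and Theorem~\ref{thm:dense}(ii) applies. If $\beta<1$, then $\lam\to0$, and $\lam^k/\beta\to0$ for finite $k$. So Theorem~\ref{thm:sparse}(ii) applies.

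Let $\omega=\lam/\lam_*\to\infty$. If $\lam\ge\omega^{1/4}$, which is eventually the case when $k=\infty$, apply Theorem~\ref{thm:dense}(i). Otherwise, retain each edge with probability $\omega^{-1/2}$. The new total degree $\lam'$ satisfies $\lam'\le\omega^{-1/4}$ and $\lam'/\beta^{1/k}\ge\omega^{1/2}$. So Theorem~\ref{thm:sparse}(i) applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
We use the following result of Schramm and Wein \cite[Fact 1.1 and Sections 2.3, 2.5]{SW}. Let $X=(X_e)$ be a random vector with entries in $[\tau_0,\tau_1]\subset(0,1)$. Given $X$, let $A_e$ be independent Bernoulli$(X_e)$ variables, and let $\chi$ be a bounded function of $X$. Then every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
\EE(f(A)-\chi)^2\ge\Var\chi-\sum_{1\le|\alpha|\le D}\frac{\kappa_\alpha^2}{\{\tau_0(1-\tau_1)\}^{|\alpha|}} .
\end{equation}
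Here $\alpha$ runs over sets of indices, and $\kappa_\alpha$ is the joint cumulant of $\chi$ and the $X_e$, $e\in\alpha$. Applying this to $\EE(\chi\mid X)$ shows that it also holds whenever $\chi$ is conditionally independent of $A$ given $X$.

Let $\cG$ be generated by the $\cK_*$-classes of all labels and by the events $\{x_i\in B\}$, $B\in\cF$, with $\cF$ from Lemma~\ref{lem:stable}. Given $\cG$, all positions and labels remain independent. We apply \eqref{eq:SW} conditionally on $\cG$, with $\tau_0=a\rho$ and $\tau_1=\rho\le1/2$.

For $e=(i,i',l)$, let $K$ be the class of $s(l)$ and write
\[
X_e=\rho\bW_K(x_i,x_{i'})+\rho H_e,\qquad |H_e|\le1 .
\]
By Lemma~\ref{lem:stable}, the first term is $\cG$-measurable. Also, $\iint(W_m-\bW_K)(x,y)f(x)\phi(y)\,d\nu\,d\nu=0$ for $m\in K$, bounded $\phi$ and bounded $\cF$-measurable $f$. So, given $\cG$, averaging $H_e$ over $x_i$ alone, or over $x_{i'}$ alone, gives zero. Averaging it over $s(l)$ alone gives zero by the definition of $\bW_K$.

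Let $|\alpha|=t\ge1$. By shift invariance, $\kappa_\alpha$ is $\rho^t$ times the cumulant of $\chi$ and the $H_e$, $e\in\alpha$. This cumulant is a sum over the partitions of $t+1$ variables. A partition with $b$ blocks contributes $\pm(b-1)!$ times the product of the moments of its blocks. Hence
\[
|\kappa_\alpha|\le\rho^t(t+1)^{t+1}\le(4t\rho)^t .
\]
Every product vanishes if some node, or some layer other than $1$ and $2$, occurs in exactly one element of $\alpha$. If neither layer $1$ nor layer $2$ occurs, then $\kappa_\alpha=0$ by independence. So a set with $\kappa_\alpha\ne0$ involves at most $t$ nodes, and at most $(t-1)/2$ layers other than $1$ and $2$. There are at most $n^tL^{(t-1)/2}(2t^3)^t$ such sets. The sum in \eqref{eq:SW} is therefore at most
\[
L^{-1/2}\sum_{t=1}^D\big(64\,t^5n\rho\sqrt L/a\big)^t\le L^{-1/2}.
\]
Take expectations and use $\EE\Var(\chi\mid\cG)=\sigma^2$.
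\end{proof}

\subsection{Proofs of statements in Section~\ref{sec:trees}}\label{sec:proof_lemmas}
For a rooted tree with kernels on its edges, its {\it rooted density} $h(x)$ is the integral of their product over all vertices except the root, which is placed at $x$. Rooted densities are built from the constant $1$ by applying kernels and taking products. If an edge with kernel $W$ is removed from a tree, and $h,h'$ are the rooted densities of the two parts, then the density of the tree is $\langle h',Wh\rangle$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:reflect}]
For $v\in[-1,1]^L$, put $W[v]=L^{-1}\sum_lv_lW\upl$, which is bounded by $1$ in absolute value. Then $T_F[w]$ is the density of $F$ with $W[w_e]$ on edge $e$. We bound its change when every $w_e$ is replaced by $(w_e)_\cP$.

Let $F$ have $j\le k$ edges. Root it at a centroid, that is, at a vertex whose removal leaves components with at most $(j+1)/2$ vertices. The {\it branch} of an edge $e$ consists of $e$ and all edges below it. Its number of edges $b(e)$ equals the number of vertices below $e$, so $b(e)\le(j+1)/2$. Two branches are either edge-disjoint or strictly nested. So at most one edge has $b(e)>j/2$.

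Make the replacements one at a time, in order of increasing $b(e)$. When $e$ is treated, all edges below it already carry $\cP$-constant vectors. Let $h$ and $h'$ be the current rooted densities below and above $e$, so that $|h|,|h'|\le1$. Put $z=(w_e-(w_e)_\cP)/2\in[-1,1]^L$. The replacement changes the density by
\[
2|\langle h',W[z]h\rangle|\le2\|W[z]h\|_{L^2}.
\]
Suppose that $b(e)\le j/2$. Glue two copies of the branch at its top vertex. This gives a tree $F'$ with $2b(e)\le k$ edges, and
\[
\|W[z]h\|_{L^2}^2=T_{F'}[w'].
\]
Here $w'$ equals $z$ on the two copies of $e$ and is $\cP$-constant on all other edges. Since $z_\cP=0$, we have $(T_{F'})_\cP[w']=0$. By the hypothesis, $T_{F'}[w']\le\eps$, so the change is at most $2\sqrt\eps$.

An edge with $b(e)>j/2$ is treated last. All other vectors are then $\cP$-constant, so the hypothesis for $F$ itself bounds the change by $\eps$. Summing the changes, $R=T_F-(T_F)_\cP$ satisfies $\|R\|_\square\le2k\sqrt\eps$.

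By \eqref{eq:TF}, $T_F$ is an average of tensor products of vectors from $[0,1]^L$. Hence $\|R\|_2^2=\langle R,T_F\rangle\le\|R\|_\square$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
Let $\Phi$ be a countable set of bounded functions that is dense in $L^2(\nu)$. Let $\cF$ be generated by the functions $\bW_K\phi$, where $K\in\cK_*$ and $\phi\in\Phi$. An eigenfunction of $\bW_K$ with nonzero eigenvalue is an $L^2$-limit of such functions. So the first claim follows from the spectral expansion of $\bW_K$.

The partition $\cK_*$ is not refined further. Hence $(W_m-\bW_K)f_y=0$ for $m\in K$ and almost all $y$. Integrating against $\prod_b\phi_b(y_b)$ shows that $W_m-\bW_K$ annihilates all products $\prod_b\bW_{K_b}\phi_b$, including the constant $1$. By the functional monotone class theorem, it annihilates all bounded $\cF$-measurable functions.

It follows that every $W_m$ maps bounded $\cF$-measurable functions to such functions, up to null sets. So all rooted densities are $\cF$-measurable up to null sets. If $m\ne m'$ lie in the same class of $\cK_*$, then
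\[
t_F(m,c)-t_F(m',c)=\langle h',(W_m-W_{m'})h\rangle=0
\]
for all $F,e,c$. Thus $k=\infty$ for every model that is not resolvable.
\end{proof}

\begin{proof}[\bf Justification of Example~\ref{ex:every}]
Let $H=W_+-W_-$. If $h$ is a polynomial of degree $d$, then $W_\pm h$ is a polynomial of degree at most $d+1$. Indeed, $Hh=0$ if $d<r$, and otherwise $Hh$ has degree at most $r'\le d+1$. By induction, the rooted density of a tree with $d$ edges is a polynomial of degree at most $d$.

By orthogonality, $\langle h',Hh\rangle\ne0$ requires $\deg h+\deg h'\ge r+r'=k-1$. So no tree with fewer than $k$ edges separates the two labels.

Now attach $r$ leaves to one end of the marked edge and $r'$ leaves to the other. Average over the colours of the new edges with equal weights. With $\phi(x)=\frac12+\frac x8$, the averaged difference of the densities is
\[
\langle\phi^r,H\phi^{r'}\rangle=\tfrac18\,(1+1\{r=r'\})\,\langle\phi^r,P_r\rangle\langle\phi^{r'},P_{r'}\rangle\ne0 .
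\]
Hence some colouring of this tree with $k$ edges separates the labels.
\end{proof}

\end{document}
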